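# Optimistic $Q$-learning with Multi-step Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step $Q$-learning with a count-based bonus has polynomial regret in episodic tabular MDPs. We show that this fails for the multi-step targets used in practice: $n$-step returns with $n\ge2$, $Q(\lambda)$, and Monte Carlo returns. Let $\lambda$ be the weight that the target puts on returns longer than one step. For every constant $\lambda>0$, with the standard step sizes and the best bonuses, the regret over a large number $K$ of episodes is $A^{\Theta(H)}\sqrt K$ up to logarithms, on MDPs with three states, horizon $H$, and a large number $A\ge H^2$ of actions. No other schedule in a broad class of step sizes restores a polynomial bound. We also locate the transition. When values are capped at the largest possible return, regret $K^{1-\theta}$ with a polynomial coefficient is attainable for $\lambda$ below $(SA)^{-\theta}$, where $S$ is the number of states. Already for $S=3$ it is unattainable above this level, up to factors polynomial in $H$ and logarithms. Below the threshold for $\theta=1/2$, the regret is logarithmic in $K$ under a sub-optimality gap.

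## 1 Introduction

A value-based learner must decide how many observed rewards to use before it falls back on its own estimate. One-step $Q$-learning uses a single reward. Longer targets, such as $n$-step returns and $\lambda$-returns (Watkins, 1989; Peng and Williams, 1996), move reward information backward faster and are standard in applications (Hessel et al., 2018). They are also standard in count-based exploration, where the bonus is added to every reward in the return (Bellemare et al., 2016; Ostrovski et al., 2017).

The theory of count-based $Q$-learning concerns the one-step target. For that target, Jin et al. (2018) proved $\sqrt K$ regret, and Yang et al. (2021) proved logarithmic regret under a sub-optimality gap. The mismatch can be seen within a single paper: Rashid et al. (2020) analyze a one-step algorithm, while their deep agent uses $n$-step and mixed Monte Carlo targets. To our knowledge, it has been open whether optimistic $Q$-learning stays efficient with any fixed multi-step target, even the two-step return.

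**Our Contributions.** We answer this question negatively and determine how much multi-step weight can be tolerated.

First, we prove a regret bound for every mixture of multi-step returns (Theorem 3.1). When the multi-step weight is below an inverse polynomial threshold, it matches the Hoeffding-type one-step bounds, both worst-case and gap-dependent. For larger weights its coefficient is exponential in $H$.

Second, we prove that the exponential coefficient is necessary (Theorem 3.2). The lower bound allows arbitrary nonincreasing reward bonuses, tuned separately at each level with knowledge of $K$. It separates one-step from two-step $Q$-learning exponentially.

Third, we show that the failure requires paths that merge. On trees, full Monte Carlo returns give polynomial regret (Proposition 3.4).

**Main Challenges.** A multi-step target charges an action for the mistakes made after it. These charges do not average out, because the action may be tried precisely in the episodes in which later states make their mistakes. A bound on the total downstream regret is then too weak to protect an action with few visits.

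For the lower bound, the difficulty is that downstream bonuses are part of the return. A state that explores also pays a bonus to its predecessors, and this can cover the cost of its exploration. On trees it does.

**Technique Overview.** The upper bound rests on an estimate for every weighted sum of learning errors. Since the weights may be chosen in hindsight, we can take them to be the learning weights of a single upstream action. This bounds the bias of that action in terms of its own visit count. Optimism and the weighted-sum estimate are then proved together, backward over the levels.

The lower bound uses a three-level construction. Bonuses at the bottom level inflate some bad actions at the middle level. Those bonuses are then used up through another path, while the bad actions keep their inflated values. An optimal action at the top level now sees only bad continuations, and it is abandoned unless its bonus lasts much longer than the bottom bonus. Iterating this constraint forces exponentially long exploration.

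**Organization.** Section 2 defines the algorithm and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes, and the appendix treats trees.

### 1.1 Related Work

**Optimistic $Q$-learning.** We use the step size of Jin et al. (2018) and their exchange of the order of summation. Weighted sums of learning errors over $(C,w)$-sequences were introduced by Dong et al. (2020). Yang et al. (2021) gave the episodic version and turned it into logarithmic regret by counting errors at dyadic scales. We use both steps. In those works optimism is established first and independently, whereas here it depends on the weighted-sum estimate. The closest multi-step result is by Xu et al. (2021), whose algorithm extends a return only through states where the optimal action has already been identified. Such returns contain no downstream mistakes.

**Multi-step Returns.** Kearns and Singh (2000) quantified the bias and variance of multi-step policy evaluation. Munos et al. (2016) and Kozuno et al. (2021) studied the convergence of trace-based control, and Dong et al. (2022) studied the asymptotic convergence of Monte Carlo control with UCB. These results do not bound the regret of exploration.

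**Tree Search.** UCT (Kocsis and Szepesvári, 2006) averages Monte Carlo returns and uses its bonus only to select actions. It can have super-exponential regret (Coquelin and Munos, 2007; Orseau and Munos, 2024). Coquelin and Munos also proposed confidence widths that grow exponentially toward the root, as ours do for large $\lambda$. Those lower bounds concern particular bonuses that are not backed up. Ours covers backed-up bonuses of any nonincreasing shape, as well as partial bootstrapping.

## 2 Preliminaries

**Episodic MDP.** There are $S$ states, $A\ge2$ actions and $H$ levels. Playing $a$ in state $s$ at level $h$ produces a random nonnegative reward and either a next state or termination. Every episode terminates by level $H$. From any state and level, under any policy, the remaining rewards sum to at most $1$ almost surely. Rewards in $[0,1]$ at each step fit this model after division by $H$.

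As in Jin et al. (2018), an adversary chooses the initial state $s_1^k$ of each episode. Let $V_h^*$ and $Q_h^*$ be the optimal value functions, and let $\pi^k$ be the policy played in episode $k$. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*-V_1^{\pi^k}\big)(s_1^k).$$

**Definition 2.1 (Sub-optimality Gap).** The gap of $(s,a)$ at level $h$ is $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The smallest positive gap is $\Delta_{\min}$.

By telescoping the Bellman equation, the expected regret equals the expected sum of the gaps of all actions played.

**Multi-step Returns.** A *trace sequence* is $1=c_0\ge c_1\ge\dots\ge c_H=0$, with $c_j=0$ for $j>H$. Put $\mu_j=c_{j-1}-c_j$. The target at level $h$ is
$$G_h=\sum_{j\ge0}c_j\,(r_{h+j}+b_{h+j})+\sum_{j\ge1}\mu_j\,V_{h+j}(s_{h+j}),\tag{1}$$
where $b_{h+j}$ is the bonus paid at that step. All quantities are zero after termination. Thus $G_h$ gives weight $\mu_j$ to the $j$-step return. Define
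$$\lambda=c_1,\qquad \Lambda=\sum_{j\ge1}c_j\in[\lambda,H\lambda].$$
One-step $Q$-learning has $\lambda=0$, and the $n$-step return has $c_j=\mathbb I[j<n]$. For $1\le j<H$, the $\lambda$-return has $c_j=\lambda^j$, the mixed Monte Carlo return has $c_j=\lambda$, and the Monte Carlo return has $c_j=1$.

> **Algorithm 1: Multi-step $Q$-learning with count-based bonuses**
>
> **Parameters:** step sizes $\alpha_n$, reward bonuses $b_h(n)$, index bonuses $p_h(n)$, and a cap $L\in[1,\infty)$.
>
> **Tables:** counts $N_h$ and averages $\bar Q_h$, initially zero. Let $Q_h=\bar Q_h+p_h(N_h)$ where $N_h\ge1$, and $Q_h=+\infty$ elsewhere. Let $V_h(s)=\min\{L,\max_aQ_h(s,a)\}$.
>
> In each episode:
> 1. At level $h$, play $a_h\in\arg\max_aQ_h(s_h,a)$, breaking ties by smallest count and then by smallest index. Set $n_h=N_h(s_h,a_h)+1$ and $b_h=b_h(n_h)$.
> 2. After termination, compute every $G_h$ from (1).
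> 3. For each visited pair, set $N_h\gets n_h$ and $\bar Q_h\gets(1-\alpha_{n_h})\bar Q_h+\alpha_{n_h}G_h$.

Every action in a return is greedy for the table used in that return. Off-policy corrections, such as Watkins's trace cutting or importance ratios, would therefore change nothing.

**Definition 2.2 (Admissible Tuning).** A tuning is admissible if:

- $\alpha_1=1$, $\alpha_n$ is nonincreasing, and $n\alpha_n$ is nondecreasing;
- each $b_h$ is nonnegative and nonincreasing;
- each $p_h$ is nonnegative and nonincreasing, with $p_h(2n)\le\frac34p_h(n)$.

It may depend on $S,A,H,K$ and the traces. We write $M=\max\{L,b_1(1),\dots,b_H(1)\}$.

Admissible step sizes include $1/n$, $(H+1)/(H+n)$, $n^{-a}$ and $\max\{a,1/n\}$ for $a\in(0,1)$. The index bonus may be zero or any positive multiple of $n^{-1/2}$.

Throughout, $\alpha_n^i=\alpha_i\prod_{t=i+1}^n(1-\alpha_t)$ is the weight of the $i$-th target after $n$ visits. These weights sum to one over $i\le n$.

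## 3 Main Theoretical Results

**Upper Bound.** Let $\iota=\ln(2SAHK^2)$.

**Theorem 3.1 (Regret of Multi-step $Q$-learning).** *Fix any trace sequence and $\theta\in(0,1/2]$, and let $\Gamma=1+17\Lambda(SAH)^\theta$. Run Algorithm 1 with $\alpha_n=\frac{H+1}{H+n}$, $L=1$, $p_h=0$ and $b_h(n)=B_hn^{-\theta}$, where $B_h$ is given by (2) below. Then*
$$\mathbb E[\mathrm{Regret}(K)]\le O\big(\Gamma^H\,H\,(SAH\iota)^\theta K^{1-\theta}\big).$$
*For $\theta=1/2$, the same algorithm also satisfies*
$$\mathbb E[\mathrm{Regret}(K)]\le O\big(\Gamma^{2H}H^4SA\,\iota/\Delta_{\min}\big).$$

If $\Lambda\le1/(H\sqrt{SAH})$, then $\Gamma^H=O(1)$. After rescaling to per-step rewards in $[0,1]$, the two bounds for $\theta=1/2$ become $O(\sqrt{H^5SAK\iota})$ and $O(H^6SA\iota/\Delta_{\min})$. These are the one-step Hoeffding rates of Jin et al. (2018) and Yang et al. (2021).

**Lower Bound.** For a given tuning, let $R(K)$ be the supremum of the expected regret over all MDPs with three states, $A$ actions and $H$ levels, and over all sequences of initial states fixed in advance.

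**Theorem 3.2 (Lower Bound for Every Admissible Tuning).** *Let $H\ge3$ and $\lambda>0$, and fix an admissible tuning. Put $\omega=1$ if $L=1$ and $\omega=\lambda$ otherwise. Let*
$$\ell\ge\min\{K\alpha_K,\ 1+\ln(4MK)\},\qquad \rho=\Big\lfloor\frac{\omega A}{66\,\ell}\Big\rfloor,$$
*and assume $\lambda\sqrt\rho\ge256$. For every integer $0\le j\le H/2-1$ with $4A\rho^j\le K$,*
$$R(K)\ge\frac1{512}\Big(\frac{\lambda\sqrt\rho}{256}\Big)^{j}\sqrt{AK}.$$
*If the bonuses do not depend on the level, the restriction $j\le H/2-1$ can be dropped.*

For the step sizes $1/n$ and $(H+1)/(H+n)$ we may take $\ell=H+1$. Fix any $\lambda>0$ and $H\ge4$, and let $A\ge H^2$ be large in terms of $\lambda$. Then $R(K)\ge A^{\Omega(H)}\sqrt K$ for all $K\ge4A^{H/2}$, while Theorem 3.1 gives $A^{O(H)}\sqrt{K\iota}$. For other step sizes, $\ell$ is only logarithmic in $MK$.

At $K=4A\rho^j$, the theorem reads
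$$R(K)\ge\tfrac1{1024}(\lambda/256)^jK\ \ge\ \tfrac1{1024}K^{1-\ln(256/\lambda)/\ln\rho}.$$
For large $A$, the regret exponent is therefore close to one for exponentially many episodes. With the same bonus at every level, this already happens at $H=3$.

**Corollary 3.3 (Threshold for the Multi-step Weight).** *Fix $\theta\in(0,1/2]$ and $H\ge3$.*

*(a) If $\lambda\le H^{-2}(SAH)^{-\theta}$, an admissible tuning with $L=1$ has expected regret $O(H(SAH\iota)^\theta K^{1-\theta})$.*

*(b) Fix $M_0\ge1$ and let $\ell=1+\ln(16M_0A^H)$. If $\lambda\ge512\,(132\,\ell/(\omega A))^\theta$, there is a $K$ at which every admissible tuning with this $\omega$ and with $M\le M_0$ has $R(K)\ge2^{H/2-12}K^{1-\theta}$.*

*Proof.* In (a), $\Lambda\le H\lambda$ gives $\Gamma^H\le e^{17}$. In (b), $\rho\ge\omega A/(132\ell)$, so $\lambda\rho^\theta\ge512$. Take $j=\lfloor H/2\rfloor-1$ and $K=4A\rho^j\le4A^H$. Then $R(K)/K^{1-\theta}\ge(\lambda\rho^\theta/256)^j/1024\ge2^{j-10}$. ∎

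For $L=1$ and $S=3$, the two thresholds agree up to factors polynomial in $H$ and logarithmic in $A$ and $M_0$.

**Trees.** Call an MDP a *tree* if each state at each level $h\ge2$ can be reached from at most one state-action pair at level $h-1$.

**Proposition 3.4 (Monte Carlo Returns on Trees).** *On trees, Algorithm 1 with Monte Carlo returns, $\alpha_n=1/n$, $p_h=0$ and $b_h(n)=\sqrt{2\iota/n}+SA\cdot\mathbb I[n=1]$ has expected regret $O(H\sqrt{SAK\iota}+HS^2A^2)$.*

## 4 Proof of Theorem 3.1

**Notations.** Set $Z=2(1+\Lambda)(H\iota)^\theta$ and $F_{H+1}=0$. For $h=H,\dots,1$, define
$$B_h=Z+(2H)^\theta\Lambda F_{h+1},\qquad F_h=10(SA)^\theta B_h+(1+\tfrac1H)(1+2\Lambda)F_{h+1}.\tag{2}$$
Then $F_{h+1}\le F_h\le10(SA)^\theta Z+(1+\frac1H)\Gamma F_{h+1}$, and hence
$$F_1\le55\,H\,\Gamma^H(SAH\iota)^\theta.\tag{3}$$

A superscript $k$ on a table denotes its value at the start of episode $k$. Let $n_h^k=N_h^k(s_h^k,a_h^k)$ and $b_h^k=B_h(n_h^k+1)^{-\theta}$. Define
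$$\Delta_h^k=\Delta_h(s_h^k,a_h^k),\qquad v_h^k=(V_h^k-V_h^*)(s_h^k),\qquad e_h^k=v_h^k+\Delta_h^k,$$
$$\xi_h^k=r_h^k+V_{h+1}^*(s_{h+1}^k)-Q_h^*(s_h^k,a_h^k).$$
These are all zero after termination. Omitting $k$ denotes the whole sequence over episodes.

For a fixed pair at level $h$, let $k_1<k_2<\cdots$ be the episodes that visit it. For a sequence $y$, define $(\mathcal W_hy)^k=\sum_{i=1}^n\alpha_n^iy^{k_i}$, where the pair is $(s_h^k,a_h^k)$ and $n=n_h^k$.

Substituting the definition of $\xi$ into (1) and collecting the $V^*$ terms gives
$$G_h^k-Q_h^*(s_h^k,a_h^k)=b_h^k+\sum_{j\ge0}c_j\xi_{h+j}^k+y_h^k-\sum_{j\ge1}c_j\Delta_{h+j}^k,\tag{4}$$
where $y_h=\sum_{j\ge1}(c_jb_{h+j}+\mu_jv_{h+j})$. The last sum in (4) is the charge for downstream mistakes.

**Lemma 4.1 (Step Sizes; Jin et al., 2018, Lemma 4.1).** *For $\alpha_n=\frac{H+1}{H+n}$ and all $n,i\ge1$,*
$$\sum_{t=1}^n\frac{\alpha_n^t}{\sqrt t}\le\frac2{\sqrt n},\qquad\max_{t\le n}\alpha_n^t\le\frac{2H}n,\qquad\sum_{t\ge i}\alpha_t^i=1+\frac1H.$$

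By monotonicity and Jensen's inequality, it follows that $n^{-\theta}\le\sum_i\alpha_n^ii^{-\theta}\le2n^{-\theta}$.

**Lemma 4.2 (Concentration).** *With probability at least $1-1/K$, the following event $\mathcal E$ holds. For every $(s,a,h)$ and every count $n\ge1$ that it reaches,*
$$\Big|\sum_{i=1}^n\alpha_n^i\sum_{j\ge0}c_j\xi_{h+j}^{k_i}\Big|\le Zn^{-\theta}.$$

*Proof.* Fix $(s,a,h,n)$, and count visits that never occur as zero. The $\xi$'s are martingale differences bounded by one. Their coefficients are predictable, with squares summing to at most $2H(1+\Lambda)/n$. By Azuma's inequality, the absolute value is at most $2\sqrt{(1+\Lambda)H\iota/n}$ except with probability $2e^{-\iota}$. It is also always at most $1+\Lambda$. Use $\min\{1,\sqrt x\}\le x^\theta$ and a union bound. ∎

**Definition 4.1 (Weighted-sum Norm).** Following Dong et al. (2020), $(w_k)$ is a $(C,w)$-sequence if $0\le w_k\le w$ and $\sum_kw_k\le C$. For a nonnegative sequence $y$, let $\|y\|$ be the least $F$ such that
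$$\sum_kw_ky^k\le F\,w^\theta C^{1-\theta}$$
for all $C,w>0$ and all $(C,w)$-sequences. This quantity is monotone, homogeneous and subadditive.

**Lemma 4.3 (Optimism and Weighted Errors).** *On $\mathcal E$, for every level $h$:*

*(i) $Q_h^k\ge Q_h^*$ for all $k$, and consequently $0\le v_h\le e_h$ and $0\le\Delta_h\le e_h$;*

*(ii) $e_h\le5b_h+\mathcal W_hy_h$;*

*(iii) $\|b_h\|\le2(SA)^\theta B_h\le F_h$ and $\|e_h\|\le F_h$.*

We derive the theorem from this lemma and then prove the lemma.

**Proof of Theorem 3.1.** The complement of $\mathcal E$ contributes at most $H$ to the expected sum of gaps, so we work on $\mathcal E$.

Let $U_h=\sum_kv_h^k\le F_hK^{1-\theta}$. Since $\sum_{j\ge2}\mu_j=\lambda\le\Lambda$, we have $y_h\le v_{h+1}+y_h'$ for a nonnegative sequence with $\|y_h'\|\le2\Lambda F_{h+1}$. Summing (ii) over $k$ and using Lemma 4.1 gives
$$\begin{aligned}U_h+\sum_k\Delta_h^k&\le10(SA)^\theta B_hK^{1-\theta}+(1+\tfrac1H)\big(U_{h+1}+2\Lambda F_{h+1}K^{1-\theta}\big)\\&\le U_{h+1}+(F_h-F_{h+1})K^{1-\theta}.\end{aligned}$$
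Summing over $h$ yields $\sum_{k,h}\Delta_h^k\le F_1K^{1-\theta}$. The first bound follows from (3).

Now let $\theta=1/2$. We count errors at dyadic scales, as in Yang et al. (2021). Suppose that $C$ episodes have $\Delta_h^k\ge t$. Using their indicators as weights gives $Ct\le F_1\sqrt C$, so $C\le F_1^2/t^2$. Therefore
$$\sum_k\Delta_h^k\le\sum_{i\ge0}2^{i+1}\Delta_{\min}\frac{F_1^2}{4^i\Delta_{\min}^2}=\frac{4F_1^2}{\Delta_{\min}}.$$
Summing over $h$ and using (3) gives the second bound. ∎

**Proof of Lemma 4.3.** We first record three facts that hold on every trajectory.

*Bonuses.* At most $SA\,t^{-1/\theta}$ episodes have $(n_h^k+1)^{-\theta}>t$. For any $(C,w)$-sequence, this gives
$$\sum_kw_kb_h^k\le B_h\int_0^\infty\min\{C,\,wSA\,t^{-1/\theta}\}\,dt=\frac{B_h(wSA)^\theta C^{1-\theta}}{1-\theta}.$$
This proves the first claim in (iii).

*Averaging.* Exchanging the order of summation gives $\sum_kw_k(\mathcal W_hy)^k=\sum_k\tilde w_ky^k$. By Lemma 4.1, $\tilde w$ is a $(C,(1+\frac1H)w)$-sequence. Hence, for $y\ge0$,
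$$\|\mathcal W_hy\|\le(1+\tfrac1H)\|y\|.\tag{5}$$

*A single pair.* The weights $\alpha_n^i$, placed on the episodes $k_i$, form a $(1,2H/n)$-sequence. Hence, for $y\ge0$,
$$\sum_{i=1}^n\alpha_n^iy^{k_i}\le(2H/n)^\theta\|y\|.\tag{6}$$

We now use backward induction on $h$. Assume the lemma at all levels greater than $h$. Then $y_h\ge0$, and
$$\|y_h\|\le(1+\Lambda)F_{h+1},\qquad\Big\|\sum_{j\ge1}c_j\Delta_{h+j}\Big\|\le\Lambda F_{h+1}.$$

For a pair with $n\ge1$ visits, average (4) with the weights $\alpha_n^i$. Applying (6) to the downstream gaps gives
$$(Q_h^k-Q_h^*)(s,a)\ge\big(B_h-Z-(2H)^\theta\Lambda F_{h+1}\big)n^{-\theta}=0.$$
Unvisited pairs have infinite value, and $V_h^*\le1=L$. This proves (i).

Let $n=n_h^k$. If $n=0$, then $e_h^k\le1\le b_h^k$. Otherwise, greedy selection and (4) give
$$e_h^k\le(Q_h^k-Q_h^*)(s_h^k,a_h^k)\le(2B_h+Z)n^{-\theta}+(\mathcal W_hy_h)^k.$$
Since $(2B_h+Z)n^{-\theta}\le3\sqrt2\,b_h^k$, this proves (ii). Finally, (ii), (5) and (2) give $\|e_h\|\le F_h$. ∎

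## 5 Proof of Theorem 3.2

**Notations.** Write $R=R(K)$. The total optimism that a pair receives from its own bonuses is
$$\beta_h(n)=\sum_{i=1}^n\alpha_n^ib_h(i)+p_h(n),\qquad\beta_h(0)=\infty.$$
It is nonincreasing in $n$ and at least $b_h(n)$.

Call $X=G_h-r_h-b_h\ge0$ the *continuation* of a visit. After $n$ visits, a pair with deterministic reward $r$ has
$$Q_h=r+\beta_h(n)+\sum_{i=1}^n\alpha_n^iX_i.\tag{7}$$
An action is *terminal* if it ends the episode. Its continuation is zero.

In our instances each state is *placed* at one level. At earlier levels, all its actions give reward zero and stay in the same state. At later levels, which are never reached, they terminate with reward zero. Waiting steps have zero gap and do not affect the tables at later levels. The initial state can therefore be used to enter any placed state directly.

Suppose that a terminal action with reward zero at level $g$ is played for the $t$-th time. The preceding action then receives the continuation
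$$u_g(t)=(1-\lambda)\min\{L,\beta_g(t-1)\}+\lambda b_g(t),$$
which is nonincreasing in $t$.

A *reservoir* is a state whose $A$ actions are all terminal with reward zero. By the tie-breaking rule, they are played in sweeps of $A$ visits. Every visit in sweep $t$ passes up the continuation $u_g(t)$.

We need three lemmas. The first forces some optimism, the second amplifies it, and the third charges for it.

**Lemma 5.1 (Too Little Optimism).** *Let $\sigma_n^2=\sum_i(\alpha_n^i)^2$. If $n\le K/4$, $0<\eta\le\sigma_n/8$, and $\beta_h(n)\le\eta$ for some $h$, then $R\ge\eta K/16$.*

Note that $\sigma_n\ge\max\{\alpha_n,n^{-1/2}\}$.

**Lemma 5.2 (Amplification).** *Let $g\ge3$, $m\ge1$ and $d\in(0,1]$. Put $n=\rho m$ and $\eta=\lambda d/256$, and assume $4An\le K$ and $\eta\ge1/K$. If $\beta_g(m)\ge d$ and $\beta_h(n)\le\eta$ for all $h\in\{g-2,g-1,g\}$, then $R\ge\eta K/16$.*

**Lemma 5.3 (Too Much Optimism).** *If $h\ge2$, $4An\le K$, and $\beta_h(n)\ge d$ for some $d\in(0,1]$, then $R\ge And/16$.*

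**Proof of Theorem 3.2.** For $0\le i\le j$, let
$$n_0=\Big\lfloor\frac K{4A\rho^j}\Big\rfloor,\qquad n_i=\rho^in_0,\qquad d_i=\frac{(\lambda/256)^i}{8\sqrt{n_0}}.$$
Then $K/(8A)\le n_j\le K/(4A)$, and
$$d_iK\ge d_jK\ge\frac14\Big(\frac{\lambda\sqrt\rho}{256}\Big)^j\sqrt{AK}\ge1.$$
It suffices to show that $R\ge d_jK/128$, so suppose otherwise.

Lemma 5.1 forces $\beta_H(n_0)\ge d_0$. Applying Lemma 5.2 repeatedly gives levels $g_i\ge H-2i$ with $\beta_{g_i}(n_i)\ge d_i$. Since $g_j\ge2$, Lemma 5.3 gives $R\ge An_jd_j/16\ge d_jK/128$, a contradiction.

If the bonuses do not depend on the level, we may take $g_i=H$ at every step, so no restriction on $j$ is needed. ∎

**Proof of Lemma 5.1.** Place a state at level $h$ with only terminal actions. One action has Bernoulli$(1/2)$ rewards, and the others have reward $1/2-\eta$.

Draw the Bernoulli rewards in advance. After $n$ plays the good action has value $1/2+T/2+\beta_h(n)$, where $T=\sum_i\alpha_n^i\varepsilon_i$ for independent signs $\varepsilon_i$. Since $\mathbb ET^4\le3\sigma_n^4$, the Paley–Zygmund inequality and symmetry give $\Pr(T<-\sigma_n/2)\ge3/32$.

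On this event the value falls strictly below $1/2-\eta$, and no other action's value ever does. The good action is then played at most $n$ times. Thus $R\ge\frac3{32}\eta(K-n)\ge\eta K/16$. ∎

**Proof of Lemma 5.2.** If $\alpha_n>\lambda/32$, then $\sigma_n\ge8\eta$ and Lemma 5.1 applies. We therefore assume $\alpha_n\le\lambda/32$.

The two instances below share the following top part.

- A state $y$ has *safe* actions, which are terminal with reward $v=V^*(y)$. Its other actions are *decoys*, each with gap at least $\eta$.
- A state $x$ is placed one level before $y$. Its action $a^*$ gives reward zero and leads to $y$. Its other actions are terminal with reward $v-\eta$.

The MDPs and the algorithm are deterministic. We may therefore describe the initial states by referring to the algorithm's next move, and the result is still a fixed sequence. We cut that sequence off after $K$ episodes.

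We will *mark* $n$ decoy plays. An unmarked visit to $y$ is made by starting at $y$. When the next play at $y$ is marked, we start episodes at $x$ until $a^*$ is chosen. The episodes that end at $x$ do not change the table at $y$. Thus $a^*$ receives exactly the continuations $X_1,\dots,X_n$ of the marked plays. We will arrange that
$$\sum_{i=1}^n\alpha_n^iX_i<v-2\eta.\tag{8}$$
By (7), the value of $a^*$ then drops below $v-\eta$, and $a^*$ is never played again. We start all remaining episodes at $x$.

Every episode that plays a decoy, or a terminal action at $x$, has regret at least $\eta$. Call all other episodes *free*. It remains to achieve (8) with at most $2An$ free episodes. This gives $R\ge\eta(K-2An)\ge\eta K/2$, whether or not the marked plays finish before episode $K$.

Let $m'=\lceil m/2\rceil$.

*Case 1: $u_g(m')<d/8$.* In this case level $g$ explores without compensating its predecessors. Place $y$ at level $g$. Give it one safe action with $v=d/2$, and $A-1$ terminal decoys with reward zero.

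Mark the first $n$ decoy plays that are the $t$-th play of their action for some $t\in[m',m]$. There are at least $(A-1)m/2\ge n$ such plays. Each has continuation below $d/8$, so (8) holds.

Until the marked plays are complete, some decoy has count below $m$, and hence value at least $d>v+\eta$. After $n$ plays the safe action has value at most $v+\eta$. So there are at most $n$ free episodes.

*Case 2: $u_g(m')\ge d/8$.* Set
$$D=\frac d{16},\qquad J=\Big\lceil\frac{32\ell}\omega\Big\rceil,\qquad\tau=\min\Big\{n,\Big\lceil\frac{\ln(4MK)}{\alpha_n}\Big\rceil\Big\}.$$
Then $\eta=\lambda D/16$. Since $\ell\ge1$, we have $2\rho J\le A$. Since $n\alpha_n\le K\alpha_K$, we have $\tau\le\ell/\alpha_n$.

Place a reservoir $z$ at level $g$, place $y$ at level $g-1$, and take $v=1$. The state $y$ has $J$ decoys, each giving reward $1-D$ and leading to $z$. Its other actions are safe. Write $Y$ for a decoy's weighted average of continuations, so that its value is $1-D+\beta_{g-1}(\text{count})+Y$. The schedule has three phases.

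*Phase 1: inflate the decoys.* Run the first $m'$ sweeps of $z$. In each sweep, make $2\rho J$ of the visits through decoy plays, and make the rest by starting at $z$.

The decoys are played in rounds, once each per round. To see this, suppose they begin a round with equal counts and values. All $J$ plays of that round lie in one sweep, so they receive the same continuation, which is no larger than any earlier one. A play therefore does not raise a decoy's value, and tie-breaking favors the decoys not yet played in the round.

At the end of the phase, every decoy has count $2\rho m'\ge n$ and $Y\ge2D$. Throughout the phase, every decoy has value at least $1+D>1+\eta$. Mark the first $n-\tau$ decoy plays.

*Phase 2: drain the reservoir.* Start at $z$ until each of its actions has count $n$. From now on, $V_g(z)$, the bonuses at $z$, and the decoys' own bonuses and $\beta_{g-1}$ terms are all at most $\eta$.

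*Phase 3: expose $a^*$ to the inflated decoys.* Resume visiting $y$. Put $W=\omega D/4$. Call a decoy play *low* if, just before it, that decoy has
$$Y\in(D+\eta,\ D+W-\eta].$$
Mark the first $\tau$ low plays, and end the phase after the last of them.

We check that there are enough low plays. The interval lies below $2D$ and has length at least $\omega D/8$. A play replaces $Y$ by at least $(1-\alpha_n)Y$, so it lowers $\min\{Y,2D\}$ by at most $2D\alpha_n$. By the time a decoy first has $Y\le D+\eta$, it has therefore made at least
$$\frac\omega{16\alpha_n}-1\ge\frac\omega{32\alpha_n}$$
low plays, where we used $\alpha_n\le\lambda/32\le\omega/32$. Over all $J$ decoys, this is at least $\ell/\alpha_n\ge\tau$. Hence, until the phase ends, some decoy has $Y>D+\eta$ and value above $1+\eta$.

It follows that no safe action is played more than $n$ times. At most $An$ episodes start at $z$. The number of free episodes is thus at most $2An$.

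It remains to verify (8). At a low play, the chosen decoy has value at most $1+W$. Therefore $V_{g-1}(y)\le1+\lambda D/4$, by the cap if $L=1$ and by the choice of $W$ otherwise. By (1), the continuation of $a^*$ at such a play satisfies
$$X\le(1-\lambda)\Big(1+\frac{\lambda D}4\Big)+\lambda(1-D+\eta)+(\lambda-c_2)\eta+c_2\eta\le1-10\eta.$$
Each of the first $n-\tau$ continuations is at most $4M$. If there are any, their total weight is at most $(1-\alpha_n)^\tau\le1/(4MK)$. Consequently
$$\sum_{i=1}^n\alpha_n^iX_i\le1-10\eta+\frac1K\le1-9\eta,$$
which proves (8). ∎

**Proof of Lemma 5.3.** First suppose that $b_h(n)\ge d/2$. Place a reservoir at level $h$. At level $h-1$, place a state with one terminal action of reward $d/4$, and $A-1$ bad actions of reward zero that lead to the reservoir. Start every episode at this state.

During the first $An$ episodes, every continuation of a bad action is at least $u_h(n)\ge d/2$. By (7), once the good action has been tried, it is played only when every bad action has a strictly larger count. It is therefore played at most $n$ times in these episodes, and $R\ge(A-1)nd/4$.

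Now suppose that $b_h(n)<d/2$. Admissibility gives $\alpha_i\ge1/i$, so $\prod_{i=n+1}^{2n}(1-\alpha_i)\le1/2$. Together with $p_h(2n)\le\frac34p_h(n)$, this gives
$$\beta_h(n)-\beta_h(2n)\ge\tfrac14\big(\beta_h(n)-b_h(n)\big)>d/8.$$
Place a state at level $h$ with only terminal actions, one of reward $d/8$ and the rest of reward zero. The good action cannot be played a $(2n+1)$-th time while some bad action has count at most $n$. So at least $(A-1)n$ of the first $(A+1)n$ episodes play a bad action, and $R\ge(A-1)nd/8\ge And/16$. ∎

## 6 Conclusion and Future Directions

The efficiency of count-based optimistic $Q$-learning depends on its one-step target. A constant weight on longer returns makes the worst-case regret exponential in the horizon, while a small inverse polynomial weight preserves the one-step guarantees.

**The Environment.** Our lower bound uses early termination and a prescribed sequence of initial states. One-step $Q$-learning is efficient in the same model, by Theorem 3.1. We do not know whether the separation persists with a fixed initial state.

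**The Algorithm.** Theorem 3.2 does not cover replay, randomized action selection, data-dependent bonuses or traces, or step sizes that vary with the level. For caps $L>1$, it rules out polynomial $\sqrt K$ regret only for $\lambda$ above roughly $A^{-1/3}$, compared with $A^{-1/2}$ for $L=1$. Whether a looser cap moves the threshold is open.

## Appendix: Proof of Proposition 3.4

By Azuma's inequality and a union bound, with probability at least $1-1/K$ we have $\sum_{i\le n}\xi_h^{k_i}\ge-\sqrt{2n\iota}$ for every pair, level and count. On this event we prove two claims by backward induction on $h$. Both hold after any number of episodes.

1. $Q_h\ge Q_h^*$.
2. For each state $s$, the sum of $G_h^k-V_h^*(s)$ over all visits to $s$ at level $h$ is at least $-A$.

For the first claim, take a pair with $n\ge1$ visits. Since the MDP is a tree, these visits include every visit to each of the pair's at most $S$ successors. The second claim at level $h+1$ therefore gives
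$$\begin{aligned}n(Q_h-Q_h^*)(s,a)&=\sum_{i=1}^n\Big(\xi_h^{k_i}+b_h(i)+G_{h+1}^{k_i}-V_{h+1}^*(s_{h+1}^{k_i})\Big)\\&\ge-\sqrt{2n\iota}+\big(\sqrt{2n\iota}+SA\big)-SA=0.\end{aligned}$$

For the second claim, take an action that has been played $m\ge1$ times at $s$. It was greedy at its last play, so by the first claim its first $m-1$ returns sum to at least $(m-1)V_h^*(s)$. Its last return is at least $0\ge V_h^*(s)-1$. Summing over the actions proves the claim.

At level one, the second claim shows that $\sum_kV_1^*(s_1^k)$ exceeds the total reward by at most $SA$ plus the total bonus. By the Cauchy–Schwarz inequality, the total bonus is at most $H(S^2A^2+2\sqrt{2SAK\iota})$. The failure event adds at most $1$ to the expected regret. ∎
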